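\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Batch or Trickle? Optimal Forking Times for Straggler Mitigation with Short Start-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-fork replication adds servers to unfinished tasks in batches, although its cost model charges nothing for a fork.
We ask whether a scheduler that may launch every replica at a separate time would use batches at all.
We minimize a weighted sum of mean completion time and mean server cost for a fixed number $K\ge2$ of tasks, over deterministic schedules, in the limit where start-up is short compared with execution.
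For shifted exponential execution times with shift $c$, batches form by themselves.
Around the time at which a task is unfinished with probability $g$, for all but finitely many $g\in(0,1)$, we find the exact size of every batch and the limiting time between forks.
This time exceeds $c$, and it tends to $3c/2$ as servers become cheap.
For cheap servers whose hazard rate ramps up to a constant, the shape of the ramp decides.
A convex ramp other than the linear one produces batches with an explicit period, and a strictly concave ramp produces a uniform trickle.
\end{abstract}

\section{Introduction}
A job made of $K$ parallel tasks ends only when its slowest task ends.
A common remedy is to launch extra replicas of unfinished tasks and keep the first result.
Each replica is paid for from its launch, but it is of little use until it has started up.
The scheduler must therefore decide both how many replicas to launch and when.

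Badita, Parag and Aggarwal~\cite{BPA} introduced a multi-fork model for this decision, in which each unfinished task receives $n_i$ new replicas at a fixed time $t_i$.
For shifted exponential execution times with shift $c$, they computed the mean completion time $\E S$ and the mean server utilization cost $\E W$ under the assumption $t_i-t_{i-1}\ge c$.
They optimized a single fork analytically and minimized $\E S+\beta\E W$ heuristically for four forks.
The optimal forking times and sizes were left open.

Two features of this model are imposed from outside: replicas come in batches, and the batches are at least $c$ apart.
The objective contains no fee per fork.
\emph{If every replica could be launched at a time of its own, would the optimal schedule still use batches, and how far apart would they be?}

One might expect no batches.
The value of a replica grows smoothly as the other tasks finish, and adding one server at a time tracks a smooth target most closely.
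We show that, when start-up is short, this expectation is wrong for the shifted exponential distribution.
Once servers are cheap enough, the optimal schedule waits for about one and a half start-up times, launches many replicas simultaneously, and waits again.
The expectation is right for servers that warm up along a strictly concave curve.

\subsection{Related Work}
The closest work is~\cite{BPA}, whose policy class and objective we use with no limit on the number of forks.
The same authors later studied one fork with coded subtasks~\cite{BPA2}.
Wang, Joshi and Wornell reduced the search for optimal launch times to a finite set for discrete execution times~\cite{WJW14}, and analyzed single-fork policies for many tasks~\cite{WJW15}.
Akta\c{s} and Soljanin~\cite{AS} compared replication, coding and relaunch after a single delay.
Meyer and Rieger~\cite{MR} allow arbitrary launch times for agents searching for one target, which corresponds to $K=1$.
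The sustained growth in the number of replicas that we study is driven by the presence of other tasks.
We know of no earlier result that determines the spacing of optimal forks for the mean completion time of several tasks, or that relates batching to the shape of the hazard rate.

Our proofs borrow from the theory of crystallization.
The local limit of the scheduling problem is a one-dimensional Coulomb gas in a uniform background, with an added short-range attraction.
Writing the Coulomb energy as a sum of squared displacements is classical~\cite{Baxter}.
Periodic minimizers are known for a related liquid drop model~\cite{FL}, and ground states with coincident particles are known for other potentials~\cite{Suto}.
Studying a fine pattern by zooming in on a slowly varying minimizer is in the spirit of~\cite{AM}.
Splitting a kernel into a positive definite part and a nonnegative part is the linear programming method, as in~\cite{CK}.
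We prove all the facts that we need.

\subsection{Main contributions}
Let $\mu$ be the completion rate of a fully started server.
All results are for fixed $K\ge2$, a fixed warm-up curve, enough available servers, and $\mu/\beta\to0$.
Let $g\in(0,1)$ be the probability that a given task is unfinished at the time considered, and let $q(g)$ be the probability that at least two tasks are.
\begin{enumerate}
\item For bounded $\beta$, we find the leading terms of the optimal objective, and the optimal number of active replicas up to $O(1/\beta)$ (Proposition~\ref{prop:macro}).
\item For the shifted exponential distribution, fixed $\beta$, and all but finitely many $g$, every fork near level $g$ launches exactly $n$ replicas, where $n$ is the positive integer nearest to $3q(g)/(4\beta g)$.
The limiting time between forks is $2n\beta cg/q(g)$.
It exceeds $c$, as was assumed in~\cite{BPA}, and it tends to $3c/2$ as $\beta\to0$, whatever the values of $K$ and $g$ (Theorem~\ref{thm:shifted}).
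\item Let the hazard rate rise to $\mu$ along the distribution function of a bounded random variable $C$, and let $\beta\to0$.
If this ramp is convex and is not the linear one, launches concentrate in batches $3\E[C^2]/(2\E C)$ apart.
If it is strictly concave, they spread uniformly (Theorem~\ref{thm:general}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} gives the model.
Section~\ref{sec:analysis} reduces the fine structure of optimal schedules to a quadratic problem on the line.
Sections~\ref{sec:shifted} and~\ref{sec:general} solve that problem for shifted exponential times and for gradual warm-up.
Section~\ref{sec:concl} lists what remains open.
Two longer proofs are in the appendices.

\section{System Model}\label{sec:model}
There are $K\ge2$ tasks, each with $N$ servers of its own.
Execution times are independent, and a replica of age $t$ completes at hazard rate $\mu R(t)$.
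The \emph{warm-up curve} $R$ is the distribution function of a random variable $C$ with values in $(0,c]$.
The case $C=c$ is the shifted exponential distribution.
We write $c_1=\E C$ and $c_2=\E C^2$.

A \emph{schedule} is a deterministic list of launch times $0\le s_1\le\dots\le s_N\le\infty$, common to all tasks, where $\infty$ means that the server is unused.
A \emph{fork} is a time at which at least one server is launched.
Task $i$ ends at the first completion time $S_i$ among its replicas, and all its replicas then stop at no cost.
The two metrics are
\[
S=\max_{i\le K}S_i,\qquad W=\frac1K\sum_{i=1}^K\sum_{j=1}^N(S_i-s_j)_+ .
\]
The price of server time is absorbed in a weight $\beta>0$.

\begin{prob}\label{prob:main}
Minimize $J=\E S+\beta\E W$ over all schedules.
\end{prob}

Let $N(t)=\#\{j:s_j\le t\}$ and call $x(t)=\mu N(t)$ the \emph{speed}.
An unfinished task completes at rate $r(t)=\E x(t-C)\le x(t)$, so its survival function is $G(t)=\exp(-\int_0^t r)$.
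With $\psi(g)=1-(1-g)^K$ and $b=\beta/\mu$, we have
\begin{equation}\label{eq:J}
J=\int_0^\infty\psi(G(t))\,dt+b\int_0^\infty x(t)G(t)\,dt .
\end{equation}
By Fatou's lemma, $J$ is lower semicontinuous on the compact set of schedules.
Hence an optimal schedule exists, and clearly it has $s_1=0$.

We fix $K$ and $R$ and work in the \emph{short start-up regime}
\begin{equation}\label{eq:regime}
\eps\triangleq\sqrt{\mu/\beta}\to0,\qquad \beta=O(1),\qquad N\ge\sqrt{K/(\beta\mu c_1)}.
\end{equation}
Thus $b=\eps^{-2}$ and $\mu=\beta\eps^2$.
All asymptotic statements hold along any sequence of optimal schedules in this regime.
For $g\in(0,1)$, let $\tau(g)$ be the time at which $G=g$, and put
\begin{equation}\label{eq:defs}
q(g)=\psi(g)-g\psi'(g),\qquad a(g)=\sqrt{\frac{\psi(g)}{c_1g}},\qquad h=\frac{2\beta c_1g}{q(g)} .
\end{equation}
Here $q(g)=1-(1-g)^K-Kg(1-g)^{K-1}>0$.
Since $(\psi(g)/g)'=-q(g)/g^2$, the function $a$ decreases strictly from $\sqrt{K/c_1}$ to $\sqrt{1/c_1}$.
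The quantity $h$ will turn out to be the average time per launch near $\tau(g)$.

\section{Analysis}\label{sec:analysis}

\subsection{Optimality Conditions}
Fix an optimal schedule and define
\[
w=G\psi'(G)+bxG,\qquad P(s)=\E\int_{s+C}^\infty w(t)\,dt-bG(s).
\]
The function $P$ is Lipschitz, with right derivative
\begin{equation}\label{eq:Pprime}
P'(s)=b\,r(s)G(s)-\E w(s+C).
\end{equation}

\begin{lem}\label{lem:opt}
Let $x+v$ be the speed of another schedule, where $v$ has compact support, and let $\eta(t)=\int v(s)R(t-s)\,ds$. Then
\begin{equation}\label{eq:var}
\int vP\le\int w\,(e^{-\eta}-1+\eta)+b\int vG\,(e^{-\eta}-1).
\end{equation}
At every fork $s>0$,
\begin{equation}\label{eq:fork}
P(s)=0,\qquad \E[x(s+C)G(s+C)]\le(r(s)+\mu)G(s).
\end{equation}
For every $s>0$,
\begin{equation}\label{eq:conserve}
x(s)P(s)=\psi(G(s))-\E\int_s^{s+C}x(t-C)w(t)\,dt .
\end{equation}
\end{lem}
\begin{proof}
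The new survival function is $Ge^{-\eta}$.
Since $\psi$ is concave, the change in~\eqref{eq:J} is at most $\int w(e^{-\eta}-1)+b\int vGe^{-\eta}$.
This change is nonnegative, and $\int w\eta-b\int vG=\int vP$.
This proves~\eqref{eq:var}.

Moving one launch from $s$ to $s\pm z$ makes the right side of~\eqref{eq:var} $O(z^2)$, so $P(s)=0$.
For the move to $s+z$ we have $v=-\mu\mathbf 1_{[s,s+z)}$ and $-\mu zR(t-s)\le\eta(t)\le0$.
The last term of~\eqref{eq:var} is then nonpositive, and $\int w(t)R(t-s)\,dt=bG(s)$.
Hence
\[
-\mu\int_s^{s+z}P\le\tfrac12e^{\mu z}\mu^2z^2\,bG(s).
\]
Letting $z\downarrow0$ gives $-P'(s)\le\mu bG(s)$.
With~\eqref{eq:Pprime} and $w\ge bxG$, this gives~\eqref{eq:fork}.

The product $xP$ is locally Lipschitz on $(0,\infty)$, because $P$ vanishes at the jumps of $x$.
Both sides of~\eqref{eq:conserve} have derivative $bxrG-x\,\E w(s+C)$ almost everywhere, and both vanish at infinity.
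\end{proof}

\subsection{Number of Active Replicas}
\begin{prop}\label{prop:macro}
In the regime~\eqref{eq:regime}, the optimal value of Problem~\ref{prob:main} is
\begin{equation}\label{eq:value}
J=\frac\beta\mu+(2+o(1))\sqrt{\frac{\beta c_1}{\mu}}\int_0^1\sqrt{\frac{\psi(g)}g}\,dg .
\end{equation}
Uniformly over the times at which $G(t)$ lies in a fixed compact subset of $(0,1)$,
\begin{equation}\label{eq:track}
x(t)=\eps\,a(G(t))+O(\eps^2),\quad\text{that is,}\quad N(t)=\sqrt{\frac{\psi(G(t))}{\beta\mu c_1G(t)}}+O(1/\beta).
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:macro}.
\end{proof}

The integral in~\eqref{eq:value} is less than $2$ for every $K$.
For shifted exponential times and no forks after time $0$, it would be replaced by $(\sum_{i\le K}1/i)^{1/2}$.
Whether launches are batched is decided inside the error term of~\eqref{eq:track}, which we now magnify.

\subsection{The Local Problem}
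Fix $g\in(0,1)$ and move the origin of time to $\tau(g)$.
Write $a=a(g)$ and $\rho=q(g)/(2c_1g)$, so that $h=\beta/\rho$.
Define $y_\eps$ by
\[
x(t)=\eps a+\rho\eps^2\,(y_\eps(t)+y_0),\qquad y_0=\frac{a^2c_2-2c_1\psi'(g)}{4c_1\rho}.
\]
Each launch raises $y_\eps$ by $h$.
In the limiting objects below, $h$ stands for its limit, which is $0$ if $\beta\to0$.

A \emph{profile of step $h\ge0$} is a nondecreasing right-continuous function $y$ on $\R$ such that $\phi(t)=y(t)-t$ is bounded and, if $h>0$, all values of $y$ lie in one coset of $h\Z$.
Its \emph{launch measure} is $\nu=dy$.
Let $k(t)=1-R(|t|)$.
If $\tilde y=y+v$ is another profile of step $h$ and $v$ has compact support, put
\[
D(y,\tilde y)=\int(k*\phi)\,v+\frac12\int(k*v)\,v .
\]
We call $y$ \emph{minimal} if $D(y,\tilde y)\ge0$ for all such $\tilde y$.

\begin{lem}\label{lem:limit}
Every sequence of optimal schedules in the regime~\eqref{eq:regime} has a subsequence along which $h$ converges and $y_\eps$ converges to a minimal profile at each of its continuity points.
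\end{lem}
\begin{proof}
All expansions below are uniform on bounded time intervals.
By~\eqref{eq:track}, we have $G(t)=g(1-\eps at)+O(\eps^2)$, and hence $\eps a(G(t))=\eps a+\rho\eps^2t+O(\eps^3)$.
Put $\phi_\eps(t)=y_\eps(t)-t$.
By~\eqref{eq:track} again, $\limsup_{\eps\to0}\sup_{|t|\le L}|\phi_\eps(t)|$ is bounded independently of $L$.
Helly's theorem gives a subsequence converging to a profile $y$.

With $Y=\rho(y_\eps+y_0)$, we have
\begin{equation}\label{eq:w}
w(t)=g\,[\,a/\eps+Y(t)-a^2t+\psi'(g)\,]+O(\eps).
\end{equation}
Since $(k*Y)(s)=\E\int_{s-C}^{s+C}Y$, the expectation in~\eqref{eq:conserve} equals
\[
c_1a^2g+\eps ag\,[\,(k*Y)(s)-a^2(c_1s+c_2/2)+c_1\psi'(g)\,]+O(\eps^2).
\]
Also $\psi(G(s))=c_1a^2g-\eps ag\psi'(g)s+O(\eps^2)$.
Using $c_1a^2-\psi'(g)=2c_1\rho$, $\int k=2c_1$ and the choice of $y_0$, we obtain
\begin{equation}\label{eq:P}
P=-g\rho\,(k*\phi_\eps)+O(\eps).
\end{equation}

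Let $\tilde y=y+v$ be a competitor.
Choose continuity points $u<u'$ of $y$ such that $(u,u')$ contains the support of $v$.
On $[u,u')$, replace $y_\eps$ by $\tilde y$ rounded to the nearest point of $\{y_\eps(u),y_\eps(u)+h,\dots,y_\eps(u')\}$, where $h$ is the step of $y_\eps$.
This only changes the times of some launches, so it gives a schedule.
Its speed is $x+\rho\eps^2v_\eps$, where $v_\eps\to v$ boundedly and almost everywhere.

Apply~\eqref{eq:var} to this schedule.
Here $\eta=O(\eps^2)$ vanishes before $u$ and equals $\rho\eps^2\int v_\eps$ after $u'+c$.
From $P(0)=O(1)$ and~\eqref{eq:w}, we get $\int_{u'+c}^\infty w=g\eps^{-2}+O(1/\eps)$ and $\int_u^{u'+c}w=O(1/\eps)$.
Dividing~\eqref{eq:var} by $g\rho^2\eps^2$ and using~\eqref{eq:P}, we find in the limit that
\[
-\int(k*\phi)\,v\le\frac12\Big(\int v\Big)^2-\iint v(t)v(s)R(t-s)\,ds\,dt=\frac12\int(k*v)\,v .\qedhere
\]
\end{proof}

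We will use a second form of $D$.
Let $\kappa(t)=\frac14\E(C-|t|)_+^2$.
As distributions, $k/2=c_1\delta_0+\kappa''$.
We integrate by parts, using $d\phi=\nu-dt$ and $\int dv=0$, to get
\begin{equation}\label{eq:D}
D(y,\tilde y)=c_1\int(\tilde\phi^2-\phi^2)-\iint\kappa(s-t)\,d(\tilde\nu\otimes\tilde\nu-\nu\otimes\nu).
\end{equation}
The first term penalizes departure from the smooth target.
The second is an attraction between launches less than $c$ apart.
Batches arise from the competition between the two.

\section{Optimal Forking: Shifted Exponential Times}\label{sec:shifted}
In this section $C=c$ and $\beta$ is fixed, so $h>0$.
We describe a profile by its launch times $\dots\le\xi_j\le\xi_{j+1}\le\dots$, where launch $j$ raises $y$ from $z_j-h/2$ to $z_j+h/2$.
Thus $z_{j+1}=z_j+h$, and $\xi_j-z_j$ is bounded.
Since $(z_j-h/2-t)^2-(z_j+h/2-t)^2=2h(t-z_j)$, equation~\eqref{eq:D} says that $D/(ch)$ is the change in the formal energy
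\[
U_c=\sum_j(\xi_j-z_j)^2-\frac h{2c}\sum_{i<j}(c-|\xi_i-\xi_j|)_+^2 .
\]
For a finite interval $I$ of indices, $U_c(I)$ denotes the same sums restricted to $I$.
Sorting the points does not increase the first sum and does not change the second.
So the energy of a minimal profile cannot be lowered by moving finitely many points in any way.

A \emph{cluster} is a maximal run of points whose consecutive gaps are less than $c$.
A \emph{batch} is a cluster whose points all coincide.

\begin{lem}\label{lem:cluster}
Let $2c/h\notin\Z$.
Let $(\xi_j)$ be a minimal profile, or an ordered minimizer of $U_c(I)$.
Then every cluster that has a last point is a batch.
A batch sits at the mean of its $z_j$, and if it has $m\ge2$ points then $mh<2c$.
\end{lem}
\begin{proof}
Call $i\ne j$ adjacent if $|\xi_i-\xi_j|<c$, and put
\[
Q(\xi')=\sum_j(\xi'_j-z_j)^2-\frac h{2c}\sum_{i<j\text{ adjacent}}(c-\xi'_j+\xi'_i)^2 .
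\]
Under a small move of finitely many points that keeps them ordered, $Q$ increases by at least as much as $U_c$.
If $\xi_i=\xi_{i+1}$, then $Q$ is symmetric in $\xi'_i$ and $\xi'_{i+1}$.
Indeed, the only terms that are not evidently symmetric add up to
\[
-2z_i\xi'_i-2z_{i+1}\xi'_{i+1}+h(\xi'_{i+1}-\xi'_i)=-(2z_i+h)(\xi'_i+\xi'_{i+1}).
\]
So $\xi$ is a local minimum of $Q$ with no ordering constraint.
The first-order condition is
\begin{equation}\label{eq:force}
\frac{2c}h(\xi_i-z_i)+\sum_{j<i}(c-\xi_i+\xi_j)_+-\sum_{j>i}(c-\xi_j+\xi_i)_+=0 .
\end{equation}
The second-order condition is $\sum_j v_j^2\ge\frac h{2c}\sum_{i<j\text{ adjacent}}(v_i-v_j)^2$ for finitely supported $v$.
If $i$ has $d_i\ge1$ neighbours, take $v=d_i$ at $i$, $v=-1$ at the neighbours, and $v=0$ elsewhere.
This is the usual test vector for the top eigenvalue of a graph Laplacian~\cite{GM}.
It gives $(d_i+1)h\le2c$, and since $2c/h\notin\Z$,
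\begin{equation}\label{eq:degree}
(d_i+1)h<2c .
\end{equation}

Suppose that the last position of a cluster holds the points $i+1,\dots,i+m$, and that $\ell=\xi_{i+1}-\xi_i\in(0,c)$.
Subtracting~\eqref{eq:force} for $i$ from~\eqref{eq:force} for $i+1$ gives
\[
\frac{2c}h\,\ell=(m+1)\ell+\sum_{j<i}\min\{\ell,(c-\xi_i+\xi_j)_+\}\le(d_i+1)\ell ,
\]
which contradicts~\eqref{eq:degree}.
So the cluster is a batch.
Summing~\eqref{eq:force} over the batch gives its position, and~\eqref{eq:degree} bounds its size.
\end{proof}

The internal energy of $m$ consecutive points placed together at the mean of their $z_j$ is $m\,e_c(m)$, where
\begin{equation}\label{eq:e}
e_c(m)=\frac{h^2}{12}(m^2-1)-\frac{hc}4(m-1).
\end{equation}
This parabola has its vertex at $mh=3c/2$, which is the source of the factor $3/2$.

\begin{lem}\label{lem:crystal}
Let $6c/h\notin\Z$, and let $n$ be the positive integer nearest to $3c/(2h)$.
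A minimal profile consists of batches.
Consecutive batches of sizes $m,m'$ are $(m+m')h/2>c$ apart.
Fewer than $n$ batches have size different from $n$, and these all have the same size, either $n-1$ or $n+1$.
\end{lem}
\begin{proof}
Choose $c_\pm=c\pm\delta$ with $\delta>0$ so small that $6c'/h\notin\Z$ for all $c'\in[c_-,c_+]$.
Then $n$ is the unique minimizer of $e_{c'}$ on the positive integers for all such $c'$.
The function $U_{c_\pm}(I)$ is coercive, so it has an ordered minimizer.
By Lemma~\ref{lem:cluster}, this minimizer consists of batches, and distinct batches do not interact.
Hence $U_{c_\pm}(I)\ge|I|\,e_{c_\pm}(n)$ for every configuration.

For $t\ge0$, the function $c\mapsto(c-t)_+^2/c$ is convex, and it is strictly convex on $c>t$ when $t>0$.
So the continuous function
\[
\Delta(t)=\frac{(c_+-t)_+^2}{2c_+}+\frac{(c_--t)_+^2}{2c_-}-\frac{(c-t)_+^2}c
\]
is nonnegative, and is positive on $(0,c]$.
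Since $e_c(n)$ is affine in $c$, averaging the two bounds gives
\[
U_c(I)\ge|I|\,e_c(n)+\frac h2\sum_{i<j\text{ in }I}\Delta(\xi_j-\xi_i).
\]
On the other hand, when $n$ divides $|I|$, we can regroup the points of $I$ into groups of $n$.
The interaction of $I$ with its complement is bounded, because $\xi_j-z_j$ is.
Minimality therefore gives $U_c(I)\le|I|\,e_c(n)+O(1)$, uniformly in $I$.
It follows that $\sum_j\Delta(\xi_{j+1}-\xi_j)<\infty$.
In a cluster with no last point the gaps would then tend to $0$, contradicting $\xi_j=jh+O(1)$.
By Lemma~\ref{lem:cluster}, all clusters are batches, and consecutive ones are $(m+m')h/2$ apart.
This distance is at least $c$, and it is not equal to $c$ since $2c/h\notin\Z$.

The points of a finite run of batches can be regrouped with arbitrary sizes, and any interaction that this creates only lowers the energy.
So the sizes of any finite set of batches minimize $\sum m\,e_c(m)$ among all partitions of their total.
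Among any $n$ integers, some nonempty subset has sum divisible by $n$.
Hence fewer than $n$ batches have size different from $n$.
Finally, $m\,e_c(m)+m'e_c(m')$ is a function of $m+m'$ plus
\[
\frac h{16}\big((m+m')h-2c\big)(m-m')^2 .
\]
If two batches had $(m+m')h<2c$, merging them would lower the sum.
So $(m+m')h>2c$, and minimality forces $|m-m'|\le1$ for any two batches.
\end{proof}

The local problem cannot exclude the few irregular batches, since moving finitely many points conserves their number.
The next order of the true objective does exclude them.
For $g\in(0,1)$, let $n(g)$ be the positive integer nearest to
\[
\frac{3c}{2h}=\frac{3q(g)}{4\beta g}.
\]
Call $g$ \emph{exceptional} if $3q(g)/(\beta g)$ is an integer, or if
\begin{equation}\label{eq:exc}
2\beta\,(2n(g)\pm1)\,\big(g^2/q(g)\big)'=3
\end{equation}
for one of the two signs.
There are only finitely many exceptional values.
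Indeed, $q(g)/g$ is a nonconstant polynomial, so $n(g)$ is bounded and the first condition has finitely many solutions.
Also $g^2/q(g)$ is the reciprocal of a polynomial, so its derivative is a rational function that is not a nonzero constant.

\begin{thm}\label{thm:shifted}
Consider Problem~\ref{prob:main} with shifted exponential execution times.
Fix $K\ge2$, $c$, $\beta$, a non-exceptional $g\in(0,1)$, and $L>0$.
Let $\mu\to0$ with $N\ge\sqrt{K/(\beta\mu c)}$.
Then every optimal schedule has the following properties.
\begin{enumerate}[(i)]
\item For all small enough $\mu$, every fork in $[\tau(g)-L,\tau(g)+L]$ launches exactly $n(g)$ replicas.
\item Every inter-forking interval that meets this window has length $n(g)h+o(1)$, where $h=2\beta cg/q(g)$.
\end{enumerate}
The limiting length satisfies $n(g)h>c$, and $|n(g)h-\frac32c|\le h/2$ whenever $h\le3c$.
\end{thm}
\begin{proof}
It suffices to argue along a subsequence given by Lemma~\ref{lem:limit}.
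The launch times converge to the points of a minimal profile, which is described by Lemma~\ref{lem:crystal}.

Consider a limiting batch of size $m\ge2$ at $\xi$.
The other batches are more than $c$ away.
So for $s$ in a fixed neighbourhood of $\xi$ and small $\eps$, equations~\eqref{eq:Pprime} and~\eqref{eq:w} give
\[
P'(s)=g\rho\,[\,2c-y_\eps(s+c)+y_\eps(s-c)\,]+O(\eps)=g\rho\,(2c-mh)+O(\eps).
\]
This is positive by Lemma~\ref{lem:cluster}, so $P$ has at most one zero in the neighbourhood.
By~\eqref{eq:fork}, the $m$ launches that converge to $\xi$ are exactly simultaneous.

Appendix~\ref{app:swap} shows that a limiting batch of size $n(g)\pm1$ would force~\eqref{eq:exc}.
So all batches have size $n(g)$, and they are $n(g)h>c$ apart.
The last bound follows from the definition of $n(g)$.
\end{proof}

\begin{rem}
The batch size depends on neither $c$ nor $\mu$.
For small $\beta$, the mean number of servers launched at a fork over the whole job is $Kg\,n(g)\approx3Kq(g)/(4\beta)$.
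While at least two tasks are likely to remain, the rule is therefore simple: every $3c/2$ time units, share about $3K/(4\beta)$ new servers among the unfinished tasks.
\end{rem}

\section{Optimal Forking: Gradual Warm-Up}\label{sec:general}
We now allow a general warm-up curve and let $\beta\to0$, so that limiting profiles have step $0$.
Define
\[
p=\frac{3c_2}{2c_1},\qquad \omega(t)=\frac{c_2}4\Big(1-\frac{|t|}p\Big)_+^3-\kappa(t).
\]

\begin{lem}\label{lem:omega}
Suppose that $R$ is convex on $[0,c)$ and is not the linear ramp $t/c$.
Then $\omega(t)>0$ for $0<|t|<p$, and $\omega(t)=0$ otherwise.
\end{lem}
\begin{proof}
The choice of $p$ gives $\omega(0)=\omega'(0+)=0$.
On $(0,\infty)$ we have $2\omega''=\ell-k$, where $\ell(t)=(2c_1/p)(1-t/p)_+$.
Convexity of $R$ implies that $k>0$ on $[0,c)$, and $k=0$ from $c$ on.
The functions $k$ and $\ell$ have the same integral over $(0,\infty)$, and they differ since $R$ is not the linear ramp.
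As $k-\ell$ is concave on $[0,c)$, the set $\{k>\ell\}$ is an interval with endpoints $\alpha<\alpha'\le c$, and $k<\ell$ on $[0,\alpha)$ and on $(\alpha',c)$.

Integrating twice from $0$ shows that $\omega>0$ on $(0,\alpha]$.
For $t\ge\alpha'$, integrating twice from infinity gives
\begin{equation}\label{eq:tail}
2\omega(t)=\int_t^\infty(s-t)(\ell(s)-k(s))\,ds\ge0 .
\end{equation}
On $(\alpha,\alpha')$ the function $\omega$ is strictly concave, and hence positive.
Thus $\omega\ge0$ everywhere.
Since $\kappa>0$ on $[0,c)$, this forces $p\ge c$, and so $\omega=0$ on $[p,\infty)$.
Finally $\ell>k$ on $(\alpha',p)$, so~\eqref{eq:tail} is positive on $[\alpha',p)$.
\end{proof}

\begin{thm}\label{thm:general}
Consider Problem~\ref{prob:main} with $K\ge2$, $R$ and $g\in(0,1)$ fixed.
Let $\beta\to0$ and $\mu/\beta\to0$, with $N\ge\sqrt{K/(\beta\mu c_1)}$.
For an optimal schedule, let $\nu_\eps=h\sum_j\delta_{s_j-\tau(g)}$, with $h$ as in~\eqref{eq:defs}.
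\begin{enumerate}[(i)]
\item Suppose that $R$ is convex on $[0,c)$ and is not the linear ramp $t/c$.
Then every subsequence of $\nu_\eps$ has a further subsequence that converges vaguely to $p\sum_{i\in\Z}\delta_{\theta+ip}$ for some $\theta$.
That is, launches concentrate in groups of $(1+o(1))\,3c_2q(g)/(4\beta c_1^2g)$ replicas, spaced $p=3c_2/(2c_1)$ apart.
\item Suppose that $R$ is strictly concave on $[0,c]$.
Then $\nu_\eps$ converges vaguely to Lebesgue measure.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to classify the minimal profiles of step $0$.
We attach a nonnegative energy measure $\cE_y$ to each profile, find the profiles of zero energy, and show that minimal profiles have zero energy.

\emph{The energy.}
In case (i), we have $k(t)/2=(c_1/p)(1-|t|/p)_+-\omega''(t)$ as distributions.
Put
\[
\cE_y(ds)=c_1\Big(\frac1p\int_s^{s+p}\phi\Big)^2ds+(\omega*\nu)(s)\,\nu(ds).
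\]
In case (ii), $k$ is convex on $[0,\infty)$.
So $k(t)=\int(\alpha-|t|)_+\,\pi(d\alpha)$, where $\pi=k''$ is a nonnegative measure on $(0,c]$ that charges every open subinterval.
Put
\[
\cE_y(ds)=\frac12\Big[\int\Big(\int_s^{s+\alpha}\phi\Big)^2\pi(d\alpha)\Big]ds .
\]
Expanding the squares and integrating by parts as in~\eqref{eq:D} gives, in both cases,
\begin{equation}\label{eq:DE}
D(y,\tilde y)=(\cE_{\tilde y}-\cE_y)(\R),
\end{equation}
where the difference has compact support.
The energy of a set depends only on $\phi$ within distance $\max(p,c)$ of that set.
Among profiles with a common bound on $|\phi|$, the energy of a unit interval is bounded, and almost everywhere convergence of profiles implies vague convergence of their energies.

\emph{Zero energy.}
In case (i), $\cE_y=0$ makes $\phi$ periodic with period $p$ and mean zero, so $\nu$ has mass $p$ per period.
By Lemma~\ref{lem:omega}, distinct points of the support of $\nu$ are at least $p$ apart.
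So $\nu$ has one atom per period.
Up to a translation $y\mapsto y(u+\cdot)-u$, the profile is therefore $y^\circ(t)=p\lfloor t/p+1/2\rfloor$.
In case (ii), $\cE_y=0$ gives $\int_s^{s+\alpha}\phi=0$ for all $s$ and all $\alpha\le c$.
So the profile is $y^\circ(t)=t$.

\emph{Minimal profiles.}
Let $y$ be minimal.
To \emph{insert} a profile $Y$ on $[u,u')$ means to replace $y$ there by $Y$ clipped to the range $[y(u),y(u')]$.
The result is a profile whose values lie between those of $y$ and $Y$.
On $[u,u')$ it agrees with $Y$ except within a bounded distance of the ends.
Inserting $y^\circ$ and using~\eqref{eq:DE} shows that $\cE_y([u,u'])$ is bounded uniformly in $u,u'$.
Hence $\cE_y(\R)<\infty$.

It follows that every limit of translates of $y$ at $\pm\infty$ has zero energy.
By Helly's theorem, we can choose $u_l\to-\infty$ and $u'_l\to\infty$ such that the translates of $y$ by $u_l$ and by $u'_l$ both converge to $y^\circ$.
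Let $L_l=u'_l-u_l$.
On $[u_l,u'_l)$ insert $Y_l(t)=t$ in case (ii), and in case (i) insert
\[
Y_l(t)=u_l+p_l\Big\lfloor\frac{t-u_l}{p_l}+\frac12\Big\rfloor,\qquad p_l=\frac{L_l}{\lfloor L_l/p\rfloor}.
\]
Since $y^\circ$ is continuous at $0$, we have $y(u_l)-u_l\to0$ and $y(u'_l)-u'_l\to0$.
So the new profile, translated by $u_l$ or by $u'_l$, still converges to $y^\circ$.
Its energy within any bounded distance of the two ends therefore tends to $0$.

Between the ends, the energy is $0$ in case (ii).
In case (i), the term containing $\omega$ vanishes because $p_l\ge p$.
The other term has density $O((p_l-p)^2)=O(L_l^{-2})$, because $Y_l(t)-t$ has mean zero over every interval of length $p_l$.
Its total is $O(1/L_l)$.
Now~\eqref{eq:DE} and minimality give $\cE_y([u_l,u'_l])\to0$.
Thus $\cE_y=0$.
\end{proof}

\begin{rem}
For the shifted exponential distribution, $p=3c/2$, and Theorem~\ref{thm:general} holds for every $g\in(0,1)$.
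For a dead time $c_0>0$ followed by a linear rise until time $c$, the period is $(c^2+cc_0+c_0^2)/(c+c_0)$.
The family $R(t)=(t/c)^\sigma$ changes behaviour at $\sigma=1$.
Launches trickle when $\sigma<1$, and they form batches $3(\sigma+1)c/(2\sigma+4)$ apart when $\sigma>1$.
At $\sigma=1$ we have $\omega\equiv0$, so every $c$-periodic $\phi$ of mean zero has zero energy and the local problem does not decide.
\end{rem}

\section{Conclusions and Future Work}\label{sec:concl}
For shifted exponential times with short start-up, the batches and the minimum spacing assumed in the multi-fork model are properties of the optimal schedule around every non-exceptional level $g$.
With cheap servers, the spacing is $3/2$ times the shift.
For a convex, nonlinear warm-up curve it is $3/2$ times the size-biased mean $\E C^2/\E C$, and for a strictly concave curve the launches spread uniformly.

These results describe the shape of optimal schedules.
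The fine pattern does not affect the terms shown in~\eqref{eq:value}, and we have not computed the lower-order terms that it does affect.
We give no rate of convergence, and we do not treat the first forks ($g\to1$), the far tail ($g\to0$), or the exceptional levels at fixed $\beta$.
The linear ramp and curves that are neither convex nor concave are also open, although Lemma~\ref{lem:limit} applies to them.

\appendices
\section{Proof of Proposition~\ref{prop:macro}}\label{app:macro}
Let $Z(t)=\int_0^t(x-r)=\E\int_{t-C}^tx$, which is nondecreasing.
Since $\int rG=1$, equation~\eqref{eq:J} becomes
\begin{equation}\label{eq:excess}
J-b=\int\psi(G)+b\int(x-r)G=\int\psi(G)+b\int ZrG .
\end{equation}
Put $x^*(t)=\eps a(G(t))$.
This function is nondecreasing, and $\psi(G)=bc_1G\,(x^*)^2$.

\emph{Upper bound.}
Fix $1=g_0>\dots>g_M>g_{M+1}=0$.
Use $\lfloor\eps a(g_i)/\mu\rfloor\le N$ servers while $G\in(g_{i+1},g_i]$, and let $\tilde a=a(g_i)$ on that interval.
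Since $\mu/\eps\to0$, we have $r=(1+o(1))\eps\tilde a(G)$, except for a time $c$ after each fork.
Hence
\[
\eps\int\psi(G)\le\int_0^1\frac{\psi(g)}{g\,\tilde a(g)}\,dg+o(1).
\]
A server launched at $s$ contributes $\mu\E\int_s^{s+C}G\le\mu c_1G(s)$ to $\int(x-r)G$.
Summing over servers gives $\eps b\int(x-r)G\le c_1\int_0^1\tilde a$.
Refining the partition, we conclude that the optimal value satisfies
\begin{equation}\label{eq:upper}
\limsup\eps(J-b)\le2c_1\int_0^1a .
\end{equation}

\emph{The speed is $O(\eps)$.}
By~\eqref{eq:excess} and~\eqref{eq:upper}, $Z(t)G(t)\le\int_t^\infty ZrG=O(\eps)$.
Since $x$ is nondecreasing, $\int_{t-c}^tx\le(c/c_1)Z(t)$.
Fix $\gamma\in(0,1)$ and take $t=\tau(\gamma/2)$.
Then $x(t-c)=O(\eps)$, and $G(t-c)\le\frac\gamma2e^{O(\eps)}<\gamma$.
So $x(\tau(\gamma))=O(\eps)$ for every fixed $\gamma$.
In particular, $G$ takes a time at least of order $1/\eps$ to cross any fixed subinterval of $(0,1)$.

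\emph{Lower bound.}
We have $Z(t+c)\ge c_1r(t)$ and $r(t+c)\ge r(t)$.
For $t\le\tau(\gamma)$, we also have $G(t+c)=(1-O(\eps))G(t)$.
So~\eqref{eq:excess} gives
\[
(1+O(\eps))\,\eps(J-b)\ge\frac{c_1}\eps\int_0^{\tau(\gamma)}G\big((x^*)^2+r^2\big)
=2c_1\int_\gamma^1a+\frac{c_1}\eps\int_0^{\tau(\gamma)}G\,(r-x^*)^2 .
\]
As $\gamma$ is arbitrary, comparison with~\eqref{eq:upper} proves~\eqref{eq:value}.
It also shows that $\int_0^{\tau(\gamma)}(r-x^*)^2=o(\eps)$ for each fixed $\gamma$.

Consequently, for fixed $\gamma'<\gamma$ and small $\eps$, there is a fork in $(\tau(\gamma),\tau(\gamma'))$.
Otherwise $r$ would be constant on $[\tau(\gamma)+c,\tau(\gamma'))$.
Since $a$ is strictly monotone, $|r-x^*|$ would then be at least of order $\eps$ for a time at least of order $1/\eps$, contradicting the last estimate.

\emph{Pointwise estimate.}
Let $s$ be a fork with $G(s)$ in a fixed compact subset of $(0,1)$.
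In~\eqref{eq:fork} we have $G(s+C)=(1-O(\eps))G(s)$, $x(s+C)=O(\eps)$ and $\mu=O(\eps^2)$.
Hence $\E[x(s+C)-x(s-C)]=O(\eps^2)$.
Since $\Pr\{C\ge c_1\}>0$, it follows that $x(s+c_1)-x(s-c_1)=O(\eps^2)$.
An interval of length $c_1/2$ either contains no fork or lies in $(s-c_1,s+c_1)$ for some fork $s$.
So $x$ increases by $O(\eps^2)$ over any interval of bounded length in this range.

At a fork $s$, equation~\eqref{eq:conserve} now reads $\psi(G(s))=bc_1G(s)x(s)^2+O(\eps)$.
Therefore $x(s)$ and $x(s-)$ are both $x^*(s)+O(\eps^2)$.
A general time $t$ lies between consecutive forks $s'\le t<s''$.
By the existence of forks shown above, $G(s')$ and $G(s'')$ lie in a slightly larger compact set.
Since $x(s')=x(t)=x(s''-)$ and $x^*(s')\le x^*(t)\le x^*(s'')$, we obtain~\eqref{eq:track}.\hfill$\square$

\section{Exclusion of Irregular Batches in Theorem~\ref{thm:shifted}}\label{app:swap}
We compute the effect of exchanging the sizes of two consecutive forks.

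\emph{An exact formula.}
Return to the original time origin.
Let the forks be $0=t_0<\dots<t_M$, and let $x_i=x(t_i)$ and $u_i=G(t_i+c)=\exp(-\int_0^{t_i}x)$.
Conversely, increasing admissible speeds $x_i$ and decreasing levels $u_i>0$ with $u_0=1$ define a schedule, through $t_{i+1}-t_i=x_i^{-1}\ln(u_i/u_{i+1})$.
Let $\Psi(u)=\int_u^1\psi(g)\,dg/g$.
Changing variables in~\eqref{eq:excess} and summing by parts gives
\begin{equation}\label{eq:exact}
J=c+b+bcx_0+\frac{\Psi(0)}{x_M}+\sum_{i=1}^M\Big[\Big(\frac1{x_{i-1}}-\frac1{x_i}\Big)\Psi(u_i)+b(x_i-x_{i-1})\int_{t_i}^{t_i+c}G\Big].
\end{equation}
The integral in term $i$ is determined by $u_i$ and the speed on $[t_i-c,t_i)$, and it is increasing in that speed.
So term $i$ is at most
\[
\Big(\frac1{x_{i-1}}-\frac1{x_i}\Big)\big(\Psi(u_i)+\theta_iu_i\big),\qquad\theta_i=b\,x_i\,(e^{cx_{i-1}}-1),
\]
with equality if $t_i-t_{i-1}\ge c$.
When all gaps are at least $c$, this is a rearrangement of~\cite[Theorem~1]{BPA}.

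Let $V(\theta)=\min_{u\in[0,1]}(\Psi(u)+\theta u)$.
For $1<\theta<K$, the minimizer solves $\psi(u)/u=\theta$ and decreases with $\theta$.
On this range $V$ is smooth, with $V'=u$ and $V''=-u^2/q(u)$.

By the first part of the proof of Theorem~\ref{thm:shifted}, the forks within any bounded distance of $\tau(g)$ are more than $c$ apart for small $\eps$.
For such a fork, a small change of $u_i$ affects only term $i$.
Since $\Psi$ is convex, optimality makes $u_i$ the minimizer above.
So term $i$ equals
\[
\Phi(x_{i-1},x_i)\triangleq\Big(\frac1{x_{i-1}}-\frac1{x_i}\Big)V(\theta_i).
\]

Now exchange the sizes of two such forks $i$ and $i+1$, which changes $x_i$ and no other speed.
Reset $u_i$ and $u_{i+1}$ to their new minimizers.
We still have $\theta_{i-1}<\theta_i<\theta_{i+1}<\theta_{i+2}$, so the levels decrease and we obtain a schedule.
Earlier terms of~\eqref{eq:exact} are unchanged.
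Later terms do not increase, because the new speed before fork $i+2$ is at most $x_{i+1}$, and the old speed was equal to $x_{i+1}$ for the preceding time $c$.
By optimality, the exchange cannot decrease
\begin{equation}\label{eq:pair}
\Phi(x_{i-1},x_i)+\Phi(x_i,x_{i+1}).
\end{equation}

\emph{Expansion.}
Define
\[
F(\alpha,\delta,\eps)=\eps\,\Phi\big(\eps(\alpha-\tfrac\delta2),\eps(\alpha+\tfrac\delta2)\big)
=\frac{\delta}{\alpha^2-\delta^2/4}\,V\Big((\alpha+\tfrac\delta2)\,\frac{e^{\eps c(\alpha-\delta/2)}-1}{\eps}\Big).
\]
This function extends smoothly to a neighbourhood of $(a,0,0)$, where $a=a(g)$.
A fork of size $m$ near $\tau(g)$ has $\delta=\beta\eps m$ and $\alpha=a+O(\eps)$.
Put
\[
F_0(\alpha,\delta,\eps)=F(\alpha,\delta,\eps)-\int_{\alpha-\delta/2}^{\alpha+\delta/2}\partial_\delta F(\alpha',0,\eps)\,d\alpha' .
\]
The sum of the subtracted integrals over the two forks does not depend on their order.
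The function $F_0$ is $O(\delta^2)$, and it is odd in $\delta$ when $\eps=0$.
So for $\delta=O(\eps)$, Taylor's formula gives
\[
F_0=\eps\delta^2B_2(\alpha)+\delta^3B_3(\alpha)+O(\eps^4),
\]
and this expansion may be differentiated in $\alpha$.
With $V$ and its derivatives evaluated at $c\alpha^2$, and $u=V'(c\alpha^2)$, the coefficients are
\begin{align*}
B_2&=-\frac{c^2V'}4=-\frac{c^2u}4,\\
B_3&=\frac V{4\alpha^4}-\frac{cV'}{4\alpha^2}-\frac1{24}\frac{d^2}{d\alpha^2}\frac{V(c\alpha^2)}{\alpha^2}=-\frac{c^2V''}6=\frac{c^2u^2}{6q(u)} .
\end{align*}
Passing from the order $(m,n)$ to the order $(n,m)$ raises the value of $\alpha$ for the fork of size $m$ by $\beta\eps n$, and lowers it for the fork of size $n$ by $\beta\eps m$.
It therefore changes~\eqref{eq:pair} by
\begin{equation}\label{eq:swap}
\eps^3\beta^3\,mn\,(m-n)\,\big[B_2'(a)+\beta(m+n)B_3'(a)\big]+O(\eps^4).
\end{equation}

\emph{Conclusion.}
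Let $n=n(g)$, and suppose that the limiting profile has irregular batches.
By Lemma~\ref{lem:crystal}, there are finitely many, and they have a common size $m=n\pm1$.
The first is preceded by a batch of size $n$, and the last is followed by one.
Both orders thus occur in the optimal schedule, so the bracket in~\eqref{eq:swap} vanishes.
Now
\[
B_2+\beta(m+n)B_3=\frac{c^2}{12}\Big(2\beta(m+n)\frac{u^2}{q(u)}-3u\Big),
\]
and at $\alpha=a$ we have $u=g$ and $du/d\alpha\ne0$.
Hence~\eqref{eq:exc} holds, and $g$ is exceptional.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BPA} A.~Badita, P.~Parag, and V.~Aggarwal, ``Optimal server selection for straggler mitigation,'' \emph{IEEE/ACM Trans. Netw.}, vol.~28, 2020. arXiv:1911.05918.
\bibitem{BPA2} A.~Badita, P.~Parag, and V.~Aggarwal, ``Single-forking of coded subtasks for straggler mitigation,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, 2021.
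\bibitem{WJW14} D.~Wang, G.~Joshi, and G.~Wornell, ``Efficient task replication for fast response times in parallel computation,'' arXiv:1404.1328, 2014.
\bibitem{WJW15} D.~Wang, G.~Joshi, and G.~Wornell, ``Efficient straggler replication in large-scale parallel computing,'' arXiv:1503.03128, 2015.
\bibitem{AS} M.~F. Akta\c{s} and E.~Soljanin, ``Straggler mitigation at scale,'' arXiv:1906.10664, 2019.
\bibitem{MR} H.~Meyer and H.~Rieger, ``Optimal number of agents in a collective search and when to launch them,'' \emph{Phys. Rev. E}, vol.~111, 064112, 2025.
\bibitem{Baxter} R.~J. Baxter, ``Statistical mechanics of a one-dimensional Coulomb system with a uniform charge background,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~59, pp.~779--787, 1963.
\bibitem{FL} R.~L. Frank and E.~H. Lieb, ``Periodic energy minimizers for a one-dimensional liquid drop model,'' arXiv:1808.06172, 2018.
\bibitem{Suto} A.~S\"ut\H{o}, ``Superimposed particles in 1D ground states,'' arXiv:1009.0431, 2010.
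\bibitem{AM} G.~Alberti and S.~M\"uller, ``A new approach to variational problems with multiple scales,'' \emph{Comm. Pure Appl. Math.}, vol.~54, 2001.
\bibitem{CK} H.~Cohn and A.~Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, 2007.
\bibitem{GM} R.~Grone and R.~Merris, ``The Laplacian spectrum of a graph II,'' \emph{SIAM J. Discrete Math.}, vol.~7, 1994.
\end{thebibliography}
\end{document}
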